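# Worst-case portfolios under many small stresses: convergence to drift ambiguity and the role of the order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the stress scenario model of Korn and Müller, an investor in a Black–Scholes market faces a list of price shocks whose times and order are unknown. We prove that for small stresses this problem approaches Merton's problem under drift ambiguity, where the ambiguity set is the zonotope spanned by the stresses. The error is of order $Q\log(1/Q)$, where $Q$ is the sum of the squared stress sizes in volatility units, and the constants depend neither on the number of stresses nor on the number of stocks. The result holds for a class of smooth utility functions whose relative risk aversion is bounded above and away from zero. If finitely many stresses are each split into $m$ equal pieces, then for all drifts outside finitely many hyperplanes the error, expressed as a squared Sharpe ratio, is $(\kappa+o(1))(\log m)/m$. The constant $\kappa$ is the value of a linear program and does not depend on the utility. We also study the value of knowing the order. For CRRA utility and stresses of any size, the market loses nothing by releasing positively proportional stresses largest first. In contrast, if the stresses harm the Merton portfolio and the horizon is long enough, announcing the order shifts the small-stress limit by an explicit amount, which is positive unless the stresses are proportional.

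**Keywords** Worst-case portfolios · Stress scenarios · Drift ambiguity · Zonotopes · Intensity control · Convergence rates

**JEL classification** C61 · D81 · G11

## 1 Introduction

Continuous-time portfolio theory has two established ways of treating Knightian uncertainty. In the ambiguity approach, the investor does not know the market coefficients and optimizes against the worst ones in a given set; see Chen and Epstein [4], Schied [18], Biagini and Pınar [2] and Neufeld and Nutz [17]. In the worst-case approach of Korn and Wilmott [16], the coefficients are known, but a limited number of crashes may happen at times that have no prescribed distribution. The second approach is close to regulatory practice, since its input is a list of stress scenarios. It is also much harder to solve.

Korn and Steffensen [15] derive a Bellman system for repeated crashes of one stock. Seifried [19] develops a martingale method, and Korn and Leoff [12] treat several assets. A random number of crashes is considered in [1], and random coefficients with logarithmic utility in [6]. Korn and Müller [13] allow different stresses to arrive in an unknown order. They solve the case of two stresses for CRRA utility and indicate a recursion for $n$ stresses, which has one nonlinear differential equation for each nonempty subset of the list. This leaves open what the recursion produces when the list is long, what happens for other utilities, and how much the unknown order costs.

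In [13] the two approaches are presented as different, and in [14] they are combined as separate sources of uncertainty. A limit of infinitely many crashes is studied in [5], for an efficiency criterion concerning an unknown crash height. We are not aware of a result that derives drift ambiguity from the worst-case model, or of error bounds that are uniform in the number of stresses.

To describe our results, let $\theta$ be the market price of risk, $T$ the horizon and $a_1,\dots,a_n\in\mathbb R^d$ the stresses in volatility units. Put

$$Q=\sum_j|a_j|^2,\qquad \mathcal Z=\Big\{\sum_j q_ja_j:\ 0\le q_j\le 1\Big\},\qquad s_0=\min_{w\in\mathcal Z}T\,|\theta-w/T|^2 .$$

We express the worst-case value as the total squared Sharpe ratio $s^*$ of a stress-free market that gives the same expected utility. Coefficients are constant throughout, and the utility satisfies the regularity condition (U) of Sect. 2. We prove the following.

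- **Convergence to drift ambiguity (Theorem 1).** For every list of stresses,
$$-K|\theta|^2Q\ \le\ s^*-s_0\ \le\ \frac QT\Big(1+\log^+\frac{|\theta|^2T^2}{Q}\Big)+K|\theta|^2Q ,$$
where $K$ does not depend on $n$, $d$ or the stresses. The lower bound is achieved by trading one fixed fund, which is the same for all utilities and is found from one quadratic program.
- **The exact rate (Theorem 2).** If finitely many stresses are each split into $m$ equal pieces and $\theta$ avoids finitely many hyperplanes, then $s^*=s_0+(\kappa+o(1))(\log m)/m$. The constant $\kappa$ is explicit and independent of the utility.
- **Largest first (Theorem 3).** For CRRA utility, the value is exactly unchanged if positively proportional stresses must arrive in decreasing order of size. In [13] this was observed numerically for one stock and two stresses.
- **The value of an announced order (Theorem 4).** Suppose that all stresses harm the Merton portfolio and that $T$ exceeds an explicit bound. Then announcing any order replaces $s_0$ by $s_0+\big((\sum_j|a_j|)^2-|\sum_ja_j|^2\big)/T$, up to $O(\sqrt Q)$.

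The last result shows that smallness of the stresses alone does not produce the ambiguity model. The unknown order is needed as well.

Several of our tools come from elsewhere. We use convex duality as in [11] and the heat equation behind the risk tolerance function, see [10]. With them we reduce the problem to an intensity control problem that resembles dynamic pricing with limited inventories. In that field, deterministic relaxations go back to Gallego and van Ryzin [7], and logarithmic gaps are proved by Jasin [9] and Wang and Wang [20]. Rates of the form $\varepsilon\log(1/\varepsilon)$ also appear for vanishing viscosity [3]. We use none of these rate estimates. In our problem all $n$ stresses may be different, and the sharp constant depends on which stresses the market saves for last.

Sections 2 and 3 contain the model and the stress-free problem. Section 4 gives one bound for each player. Theorems 1 and 2 are proved in Sects. 5 and 6, and Sect. 7 deals with the order.

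## 2 The worst-case problem with $n$ stresses

**Asset prices and stresses.** Let $W$ be a $d$-dimensional Brownian motion for a filtration satisfying the usual conditions. There is a money market account with constant rate $r$, and there are $d$ stocks with constant drift vector $b$ and constant invertible volatility matrix $\sigma$.

A *stress* is a nonzero vector $z_j\in(-\infty,1)^d$, $j\in N=\{1,\dots,n\}$. When it occurs, each stock loses the corresponding fraction of its price. This includes the case $z_j\in[0,1)^d$ of [13]. We set

$$\theta=\sigma^{-1}(b-r\underline 1),\qquad a_j=\sigma^{-1}z_j,\qquad Q=\sum_{j\in N}|a_j|^2,$$

and assume $\theta\ne0$.

**Definition 1** A *scenario* is a vector $\xi=(\xi_1,\dots,\xi_n)$ of stopping times with values in $(0,T]\cup\{\infty\}$ whose finite entries are distinct. We write $J_j(t)=\mathbb 1_{\{\xi_j\le t\}}$, and $S(t)=\{j:\xi_j>t\}$ for the set of remaining stresses.

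We abbreviate $S\setminus\{j\}$ by $S\setminus j$ and write $\tau=T-t$ for the remaining time.

**Portfolio strategies.** A strategy $\pi$ gives the fractions of wealth held in the stocks as a predictable functional of the paths of $W$ and $J$. We measure wealth in time-$T$ money. With the *position* $\varphi(t)=X(t-)\sigma^{\top}\pi(t)$, it satisfies

$$dX=\varphi\cdot\Big(\theta\,dt+dW-\sum_ja_j\,dJ_j\Big),\qquad X(0)=x>0. \tag{1}$$

The strategy is *admissible* if $\int_0^T|\pi|^2dt<\infty$ and $X>0$ almost surely in every scenario.

**The optimization problem.** The worst-case value is

$$V=\sup_\pi\inf_\xi\ \mathbb E\,U(X(T)),$$

where an expectation is $-\infty$ if the negative part is not integrable. We always make the following assumption.

**(U)** $U\in C^4(0,\infty)$ and $U'>0>U''$. The relative risk tolerance $\rho(x)=-U'(x)/(xU''(x))$ is bounded and bounded away from zero, and $x\rho'(x)$ and $x^2\rho''(x)$ are bounded.

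This covers all CRRA utilities, including the logarithm, and their finite positive linear combinations. The letter $K$ denotes constants that depend only on $U$, $x$ and $|\theta|^2T$.

## 3 The stress-free problem

Let $\tilde U(y)=\sup_{x>0}(U(x)-xy)$ and let $\mathcal N$ be standard normal. For $s\ge0$ define

$$\tilde u(s,y)=\mathbb E\,\tilde U\big(ye^{\sqrt s\,\mathcal N-s/2}\big),\qquad u(s,x)=\min_{y>0}\big(\tilde u(s,y)+xy\big).$$

It is classical that $u(|\theta|^2T,x)$ is the value of Merton's problem without stresses [11]. Let $R=-u_x/u_{xx}$ be the risk tolerance. The second part of the next lemma says how much squared Sharpe ratio compensates for a small loss of wealth.

**Lemma 1** (Properties of the Merton value)

1. *We have $u\in C^{1,2}$, $u(0,\cdot)=U$, $u_x>0$ and $u_s=\frac12Ru_x>0$. The functions $R/x$ and $R_x$ are bounded. For bounded $s$, $u_x$ grows at most polynomially in $1/x$. The derivatives $\tilde u_s>0$ and $\tilde u_{ss}$ are continuous on $[0,\infty)\times(0,\infty)$.*
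2. *There is a constant $K_0$, depending only on $U$, such that for $s\ge0$, $x>0$ and $0\le\delta\le1/K_0$ we have $\delta R(s,x)\le x/2$ and*
$$u\big(s+2\delta+K_0\delta^2,\ x-\delta R(s,x)\big)\ge u(s,x). \tag{2}$$

*Proof* By (U), $U'$ maps $(0,\infty)$ onto itself. The function $h_0(w)=(U')^{-1}(e^{-w})$ satisfies $h_0'=h_0\,\rho(h_0)$. Differentiating twice more and using (U), we find $C$ such that

$$h/C\le h_w\le Ch,\qquad |h_{ww}|\le Ch_w,\qquad |h_{www}|\le Ch_w \tag{3}$$

for $h=h_0$. In particular, these functions grow at most exponentially, so we may differentiate under Gaussian expectations. Put

$$h(s,w)=-\tilde u_y(s,e^{-w})=\mathbb E\,h_0\big(w+\sqrt s\,\mathcal N-s/2\big).$$

Then $h_s=\frac12(h_{ww}-h_w)$, and (3) is preserved by averaging. At $x=h(s,w)$ and $y=e^{-w}$ we have

$$u_x=y,\qquad R=h_w,\qquad R_x=h_{ww}/h_w,\qquad u_s=\tilde u_s=\tfrac12y^2\tilde u_{yy}=\tfrac12\,y\,h_w .$$

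Together with (3), this gives part 1.

For part 2, solve $w'(v)=-h_{ww}/(2h_w)$ for $v\ge s$, starting from the point with $h(s,w(s))=x$. The right-hand side is bounded, so the solution is global. The curve $x(v)=h(v,w(v))$ satisfies $x'=-h_w/2=-R/2$. Hence $u(v,x(v))$ is constant. Along this curve,

$$\frac d{dv}\log h_w=\frac{h_{www}-h_{ww}}{2h_w}-\frac{h_{ww}^2}{2h_w^2}\ge-B,\qquad B:=C+C^2/2 .$$

It follows that $x(s+\eta)\le x-\frac12R(s,x)(\eta-B\eta^2/2)$ for $\eta\geq 0$. Take $K_0=5B$ and $\eta=2\delta+K_0\delta^2\le3\delta$. Then $\eta-B\eta^2/2\ge2\delta$, which proves (2). Finally, $\delta R\le Cx/K_0\le x/2$. □

The strategy $\pi=0$ and the scenario without stresses show that $u(0,x)\le V\le u(|\theta|^2T,x)$. This justifies the following definition.

**Definition 2** The *equivalent squared Sharpe ratio* is the unique $s^*\in[0,|\theta|^2T]$ with $V=u(s^*,x)$.

For CRRA utility with relative risk aversion $\gamma$, we have $u(s,x)=U(xe^{s/(2\gamma)})$. In that case $s^*/(2\gamma)$ is the logarithmic excess return in certainty equivalent terms.

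## 4 A guarantee for the investor and a bound for the market

**The investor.** The hypotheses of the first bound do not involve the utility.

**Proposition 1** (Investor's guarantee) *For each $S\subseteq N$, let $G_S\in C^1[0,T]$, and let $p_S:[0,T]\to\mathbb R^d$ be continuous with $|p_S|\le|\theta|$. Suppose that*

$$G_S(0)\le0,\qquad G_S'\le2\theta\cdot p_S-|p_S|^2,\qquad G_{S\setminus j}-G_S\ge2(p_S\cdot a_j)^+\quad(j\in S). \tag{4}$$

*Then $s^*\ge G_N(T)-K|\theta|^2Q$. This level is guaranteed by a strategy whose position is always a nonnegative multiple of $p_{S(t-)}(T-t)$.*

*Proof* We have $G_N(T)\le|\theta|^2T$. If $|\theta||a_j|>1/K_0$ for some $j$, then the claimed bound is nonpositive for $K\ge K_0^2|\theta|^2T$, and $\pi=0$ suffices. So assume $|\theta||a_j|\le1/K_0$ for all $j$.

Define $\bar G_S=G_S-K_0|\theta|^2\sum_{j\in S}|a_j|^2$. With $S=S(t-)$, take the position

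$$\varphi(t)=R\big(\bar G_S(\tau),X(t-)\big)\,p_S(\tau)\quad\text{if }\bar G_S(\tau)>0,$$

and $\varphi(t)=0$ otherwise. By Lemma 1, Eq. (1) then has Lipschitz coefficients, $\pi$ is bounded, and each stress multiplies wealth by a factor in $[1/2,3/2]$. We thus obtain an admissible strategy. In every scenario, $\sup_tX(t)$ and $\sup_t 1/X(t)$ have all moments.

Consider $Y(t)=u\big(\bar G_{S(t)}(\tau)^+,X(t)\big)$. While $\bar G_S>0$, its drift between stresses is

$$\tfrac12Ru_x\big(-G_S'+2\theta\cdot p_S-|p_S|^2\big)\ge0.$$

Suppose that stress $j$ occurs during such a period, and let $\delta=(p_S\cdot a_j)^+$. Wealth falls by at most $\delta R$, while $\bar G$ rises by at least $2\delta+K_0\delta^2$. By (2), $Y$ does not fall.

While $\bar G_S\le0$, wealth is constant, $Y$ has zero drift, and a stress can only raise $\bar G$. Hence $Y$ is a submartingale in every scenario. Since $Y(T)=U(X(T))$, we obtain $\mathbb E\,U(X(T))\ge u(\bar G_N(T)^+,x)$. □

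**The market.** For upper bounds we average over deterministic scenarios.

**Definition 3** A *random scenario* is a deterministic scenario drawn independently of $W$, such that each $J_j$ has a bounded predictable intensity $\mu_j$ in the filtration generated by $J$. Its *stress flow* and its *cost* are

$$\beta(t)=\sum_j\mu_j(t)a_j,\qquad A=\int_0^T|\theta-\beta(t)|^2dt .$$

Each stress occurs at most once, so $\mathbb E\int_0^T\mu_j\,dt\le1$.

**Proposition 2** (Market's bound) *If a random scenario satisfies $A\le|\theta|^2T$, then*

$$s^*\le\mathbb EA+K\operatorname{Var}A,\qquad\text{and}\qquad s^*\le s+K\,\mathbb E(A-s)^+\quad\text{for all }s\in[0,|\theta|^2T].$$

*Proof* Let $Z$ be the stochastic exponential of $-\int(\theta-\beta)\cdot dW$. For any admissible strategy, (1) can be written as

$$dX=\varphi\cdot\big((\theta-\beta)dt+dW\big)-\sum_j\varphi\cdot a_j\,(dJ_j-\mu_jdt).$$

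Thus $XZ$ is a positive local martingale, and $\mathbb E\,X(T)Z(T)\le x$. Given the scenario, $\log Z(T)$ is normal with mean $-A/2$ and variance $A$.

The infimum over scenarios is at most the average over deterministic ones. The inequality $U(X)\le\tilde U(yZ)+yXZ$ therefore gives

$$V\le\mathbb E\,\tilde u(A,y)+xy\qquad\text{for all }y>0 .$$

For $s\in[0,|\theta|^2T]$ choose $y=u_x(s,x)$, so that $\tilde u(s,y)+xy=u(s,x)$. These values of $y$ lie in a compact subset of $(0,\infty)$.

For $s=\mathbb EA$, Taylor's formula yields $V\le u(s,x)+K\operatorname{Var}A$. For general $s$, the function $\tilde u(\cdot,y)$ is increasing and Lipschitz on $[0,|\theta|^2T]$, so $V\le u(s,x)+K\,\mathbb E(A-s)^+$. Both claims follow because $u_s(\cdot,x)$ is bounded away from zero on that interval. □

**Remark 1** (*Restricted orders*) Both proofs remain valid if the market is confined to certain orders and admissibility is required only for these. Condition (4) is then needed only for the transitions $S\to S\setminus j$ that can occur, and the random scenario must respect the restriction.

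## 5 The multi-stress problem and drift ambiguity

**A system that does not involve the utility.** For $S\subseteq N$ and $D\in[0,\infty)^S$ let

$$H_S(D)=\max\big\{2\theta\cdot p-|p|^2:\ p\cdot a_j\le D_j\text{ for all }j\in S\big\}.$$

The maximizer $p$ is the projection of $\theta$ onto a polyhedron containing $0$, so $|p|\le|\theta|$. There are multipliers $\mu_j\ge0$ with

$$\theta-p=\sum_{j\in S}\mu_ja_j,\qquad\mu_j\,(D_j-p\cdot a_j)=0, \tag{5}$$

and they attain the minimum in the dual formula

$$H_S(D)=\min_{\mu\ge0}\Big\{\Big|\theta-\sum_{j\in S}\mu_ja_j\Big|^2+2\sum_{j\in S}\mu_jD_j\Big\}. \tag{6}$$

By Carathéodory's theorem, the multipliers can be supported on linearly independent vectors $a_j$. Taking the first suitable support in a fixed enumeration makes them bounded Borel functions of $D$. By (6), $H_S$ is then Lipschitz and nondecreasing. The maximizer $p$ is continuous in $D$, since it is unique and bounded and $H_S$ is continuous.

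**Lemma 2** (Existence and monotonicity) *Let $f:[0,\infty)\to[0,\infty)$ be increasing and Lipschitz with $f(0)=0$. The system*

$$\Lambda_S'=H_S(D_S),\qquad D_{S,j}=f(\Lambda_{S\setminus j}-\Lambda_S),\qquad\Lambda_S(0)=0\qquad(S\subseteq N) \tag{7}$$

*has a unique $C^1$ solution on $[0,T]$ with $\Lambda_S\le\Lambda_{S\setminus j}$ for all $j\in S$.*

*Proof* Extend $f$ by zero to the negative axis. The system is then Lipschitz and has a unique solution.

We prove the inequalities by induction on $|S|$. Suppose that $\Lambda_S>\Lambda_{S\setminus i}$ at some time. For $j\in S\setminus i$, the induction hypothesis gives $\Lambda_{S\setminus j}\le\Lambda_{S\setminus\{i,j\}}$, and hence $D_{S,j}\le D_{S\setminus i,j}$. The feasible set for $S$ is then contained in that for $S\setminus i$, so $\Lambda_S'\le\Lambda_{S\setminus i}'$ at that time. The difference $\Lambda_S-\Lambda_{S\setminus i}$ starts at zero and therefore cannot become positive. □

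Until Sect. 7 we take $f(y)=y/2$ and write $\Lambda=\Lambda_N(T)$. Let $p_S(\tau)$ and $\mu_{S,j}(\tau)$ be the maximizer and the multipliers belonging to $D_S(\tau)$.

**Lemma 3** (Intensity control) *The number $\Lambda$ is the minimum of $\mathbb EA$ over all random scenarios. It is attained by the Markov chain with intensities $\mu_{S(t-),j}(\tau)$. For this chain,*

$$M(t)=\int_0^t|\theta-\beta|^2dt'+\Lambda_{S(t)}(T-t)$$

*is a martingale, $A\le|\theta|^2T$ and $\operatorname{Var}A\le4|\theta|^2Q$. Moreover, for all $S$, $\tau$ and $p\in\mathbb R^d$,*

$$\Lambda_S(\tau)\ge\tau\big(2\theta\cdot p-|p|^2\big)-2\sum_{j\in S}(p\cdot a_j)^+ . \tag{8}$$

*Proof* In any random scenario, $M(0)=\Lambda$ and $M(T)=A$. The drift of $M$ is

$$|\theta-\beta|^2+2\sum_j\mu_jD_{S,j}-H_S(D_S).$$

By (6) it is nonnegative, and it vanishes for the stated chain.

For this chain, (5) gives $\theta-\beta=p_S$, so $A\le|\theta|^2T$. Stress $j$ can only occur when its multiplier is positive. The jump of $M$ is then $2D_{S,j}=2p_S\cdot a_j\in[0,2|\theta||a_j|]$. Hence $\operatorname{Var}A=\mathbb E\sum_t(\Delta M(t))^2\le4|\theta|^2Q$.

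The same representation holds for the list $S$ and the horizon $\tau$. Integrating $|\theta-\beta|^2\ge2p\cdot(\theta-\beta)-|p|^2$ and using $0\le\mathbb E\int\mu_j\,dt\le1$ gives (8). □

**The ambiguity model.** Let $\hat w$ be the point of the zonotope $\mathcal Z=\sum_j[0,a_j]$ that is closest to $T\theta$, and put

$$\hat p=\theta-\hat w/T,\qquad s_0=T|\hat p|^2 .$$

Then $|\hat p|\le|\theta|$, and the projection property gives

$$\hat p\cdot\hat w=\max_{w\in\mathcal Z}\hat p\cdot w=\sum_j(\hat p\cdot a_j)^+ . \tag{9}$$

Consider a market without stresses in which the drift is only known to belong to

$$\Big\{b-\frac1T\sum_jq_jz_j:\ 0\le q_j\le1\Big\}. \tag{10}$$

Its robust value is $u(s_0,x)$. This is an instance of the least favourable model of [18], and the argument is short. The model with market price of risk $\hat p$ belongs to (10), which gives the upper bound. Its Merton strategy replicates an increasing function of the cumulative excess return of the fund $(\sigma^\top)^{-1}\hat p$. In every model of (10) that return is normal with variance $s_0$, and by (9) its mean is at least $s_0$. This gives the lower bound.

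**Theorem 1** (Stresses and drift ambiguity) *Assume (U). There is a constant $K$, depending only on $U$, $x$ and $|\theta|^2T$, such that for all $d$, $n$ and all stresses,*

$$|s^*-\Lambda|\le K|\theta|^2Q \tag{11}$$

*and*

$$0\le\Lambda-s_0\le\frac QT\Big(1+\log^+\frac{|\theta|^2T^2}{Q}\Big). \tag{12}$$

*The level $s_0-K|\theta|^2Q$ is guaranteed by a strategy that trades only the money market account and the fund $(\sigma^\top)^{-1}\hat p$.*

*Proof* The functions $G_S=\Lambda_S$ and their maximizers $p_S$ satisfy (4) by Lemma 2. Proposition 1 gives $s^*\ge\Lambda-K|\theta|^2Q$. Proposition 2, applied to the chain of Lemma 3, gives the other half of (11).

By (9), the right-hand side of (8) equals $s_0$ for $S=N$, $\tau=T$ and $p=\hat p$. This is the lower bound in (12). Taking the right-hand side of (8) with $p=\hat p$ as $G_S$, and $p_S\equiv\hat p$, also satisfies (4). This proves the last assertion.

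For the upper bound in (12), write $\hat w=\sum_jq_ja_j$ with $q_j\in[0,1]$, and fix $\eta\in(0,1]$. Let the $\xi_j$ be independent, with constant density $g_j=(1-\eta)q_j/T$ on $(0,T]$ and the remaining mass at $\infty$. The intensities

$$\mu_j(t)=\mathbb 1_{\{\xi_j\ge t\}}\frac{g_j}{1-g_jt}$$

are independent, and

$$\mathbb E\mu_j(t)=g_j,\qquad\int_0^T\mathbb E\mu_j^2\,dt=g_j\log\frac1{1-g_jT}\le\frac1T\log\frac1\eta .$$

We have $\theta-\mathbb E\beta=(1-\eta)\hat p+\eta\theta$. Splitting $\mathbb E|\theta-\beta|^2$ into squared mean and variance, and using convexity, we get

$$\Lambda\le\mathbb EA\le s_0+\eta|\theta|^2T+\frac QT\log\frac1\eta .$$

Now choose $\eta=\min\{1,Q/(|\theta|^2T^2)\}$. □

**Remark 2** (*Which ambiguity sets arise*) Suppose that $Q\to0$ along a sequence of lists and that their zonotopes converge in the Hausdorff metric. By Theorem 1, $V$ converges to the robust value for the limiting set. Splitting a stress into equal pieces leaves $\mathcal Z$ unchanged and reduces $Q$. Centred boxes are zonotopes, and centred ellipsoids are limits of centred zonotopes [8]. So, with stresses of both signs, the box and ellipsoid descriptions of drift ambiguity used in [4] and [2] both occur as limits.

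## 6 The exact rate of convergence

**Split stresses.** Fix nonzero vectors $v_1,\dots,v_k\in\mathbb R^d$, which we call types. For large $m$, consider the list consisting of $m$ copies of each $v_i/m$. The objects $\mathcal Z=\sum_i[0,v_i]$, $\hat w$, $\hat p$ and $s_0$ do not depend on $m$, and $Q=O(1/m)$.

Let $I^+$, $I^0$ and $I^-$ be the sets of types for which $\hat p\cdot v_i$ is positive, zero and negative. By (9), every representation $\hat w=\sum_iq_iv_i$ with $q\in[0,1]^k$ has $q_i=1$ on $I^+$ and $q_i=0$ on $I^-$.

**Definition 4** We call $\theta$ *regular* if there is such a representation with $0<q_i<1$ for all $i\in I^0$.

**Lemma 4** (Regularity is generic) *Every $\theta$ outside a finite union of affine hyperplanes is regular.*

*Proof* Choose a representation for which $L=\{l:0<q_l<1\}$ is maximal. Then $L\subseteq I^0$. Let $\Pi'$ be the orthogonal projection onto $\{v_l:l\in L\}^\perp$.

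Suppose that $i\in I^0\setminus L$. Then $\Pi'v_i\ne0$, since otherwise a small perturbation of $q$ would enlarge $L$. From $\hat p=\Pi'\hat p$ we obtain

$$0=T\hat p\cdot v_i=\Big(T\theta-\sum_{l:\,q_l=1}v_l\Big)\cdot\Pi'v_i .$$

There are only finitely many hyperplanes of this form. □

**The linear program.** Let $\Pi$ be the orthogonal projection onto $\{v_i:i\in I^0\}^\perp$, and put $I=I^+\cup I^0$. Define

$$\kappa=\frac1T\min\Big\{\sum_{i\in I}\nu_i|\Pi v_i|^2:\ \nu_i\ge0,\ \sum_{i\in I}\nu_iv_i=\hat w\Big\}. \tag{13}$$

The program is feasible and bounded below. By linear programming duality there is $\delta\in\mathbb R^d$ with

$$\delta\cdot\hat w/T=\kappa,\qquad\delta\cdot v_i\le|\Pi v_i|^2\quad(i\in I). \tag{14}$$

**Theorem 2** (Exact rate) *Assume (U) and let $\theta$ be regular. For the split list, as $m\to\infty$,*

$$s^*=s_0+(\kappa+o(1))\frac{\log m}{m}.$$

*Equivalently, $V=u(s_0,x)+u_s(s_0,x)\,(\kappa+o(1))(\log m)/m$.*

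*Proof* Let $\Delta_m=\Lambda-s_0$. By (11), it suffices to prove that $m\Delta_m/\log m\to\kappa$. From (12) we know that $0\le\Delta_m=O((\log m)/m)$.

**(i) Lower bound.** We use the optimal chain of Lemma 3. Split its flow by types as $\beta=\beta^++\beta^0+\beta^-$. Let $Y(t)$ be the sum of the remaining stress vectors with types in $I^+$. For $t<T$ set

$$p(t)=\Pi\big(\theta-Y(t)/\tau\big),\qquad e=\theta-\beta-p,\qquad\chi=\sum_{j\text{ of type in }I^+}\mu_j|\Pi a_j|^2 .$$

Then $p(0)=\hat p$. Since $Y$ has drift $-\beta^+$ and $\Pi\beta^0=0$,

$$dp=-\frac{\Pi(e+\beta^-)}{\tau}\,dt+d\tilde M, \tag{15}$$

where $\tilde M$ is a martingale on compact subintervals of $[0,T)$, and $|\tilde M|^2$ has compensator $\int\chi\tau^{-2}dt$. It follows that $\tau|p|^2$ has drift $-|p|^2-2p\cdot(e+\beta^-)+\chi/\tau$. Adding $|\theta-\beta|^2=|p+e|^2$, we see that

$$\int_0^t|\theta-\beta|^2dt'+\tau|p(t)|^2\quad\text{has drift}\quad|e|^2-2p\cdot\beta^-+\frac\chi\tau . \tag{16}$$

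Fix $\varepsilon>0$ so small that, for some $c>0$, every $p$ with $|p-\hat p|\le2\varepsilon$ satisfies

$$p\cdot v_i>0\quad(i\in I^+),\qquad -p\cdot v_i\ge c|v_i|\quad(i\in I^-).$$

Put $\tau_m=(\log m)^2/m$ and

$$\zeta=\inf\{t:|p(t)-\hat p|\ge\varepsilon\}\wedge(T-\tau_m).$$

Up to time $\zeta$, the jumps of $p$ are $O(1/(m\tau_m))$. Hence $|p(\zeta)-\hat p|\le2\varepsilon$ for large $m$. The vector $p(\zeta)$ is also orthogonal to the types in $I^0$, so (8) gives

$$\Lambda_{S(\zeta)}(T-\zeta)\ge(T-\zeta)\,|p(\zeta)|^2 .$$

Stopping the martingale $M$ of Lemma 3 at $\zeta$ and using (16), we obtain

$$\Delta_m\ge\mathbb E\int_0^\zeta\Big(|e|^2+2c|\beta^-|+\frac\chi\tau\Big)dt . \tag{17}$$

This inequality first shows that early stopping is unlikely. By (15), the Cauchy–Schwarz inequality and (17),

$$\mathbb E|p(\zeta)-\hat p|\le2\sqrt{\Delta_m/\tau_m}+\frac{\Delta_m}{2c\tau_m}.$$

Since $\Delta_m/\tau_m=O(1/\log m)$, we have $\mathbb P(\zeta=T-\tau_m)\to1$.

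Next, (14) implies

$$\chi\ge\frac{\delta\cdot(\beta^++\beta^0)}m=\frac{\delta\cdot(\theta-p-e-\beta^-)}m .$$

For $t<\zeta$ we have $\delta\cdot(\theta-p)\ge\kappa-\varepsilon|\delta|$, and for large $m$ also $|\delta|/(m\tau)\le2c$. Minimizing over $e$ shows that the integrand in (17) is at least

$$\frac{\kappa-\varepsilon|\delta|}{m\tau}-\frac{|\delta|^2}{4m^2\tau^2}.$$

The integrand in (17) is nonnegative, so we may discard the event of early stopping. This gives

$$\Delta_m\ge\mathbb P(\zeta=T-\tau_m)\Big(\frac{\kappa-\varepsilon|\delta|}{m}\log\frac T{\tau_m}-\frac{|\delta|^2}{4m^2\tau_m}\Big).$$

Letting $m\to\infty$ and then $\varepsilon\to0$, we conclude that $\liminf m\Delta_m/\log m\ge\kappa$.

**(ii) Upper bound.** We construct a random scenario. Its mean flow is nearly constant, while its composition approaches a solution of (13) near the horizon. The types in $I^0$ are used to cancel fluctuations.

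Let $q$ be as in Definition 4 and let $\nu$ solve (13). Fix $\varepsilon\in(0,1)$ and put $F_i=(1-\varepsilon)\nu_i+\varepsilon q_i>0$ for $i\in I$. In this part, constants may depend on $\varepsilon$ but not on $m$. Define

$$g_i(t)=\frac{1-1/m}{T}\Big(F_i+(1+\alpha)(q_i-F_i)(\tau/T)^\alpha\Big),\qquad i\in I .$$

For sufficiently small $\alpha>0$ there is $c>0$ such that $g_i\ge c$ for all $m\ge2$. Moreover,

$$\int_0^Tg_i\,dt=(1-1/m)q_i,\qquad\sum_{i\in I}g_i(t)v_i=(1-1/m)\frac{\hat w}T . \tag{18}$$

Types in $I^-$ never occur. For $i\in I^+$, all copies occur independently, with density $g_i$ on $(0,T]$. Their survival function is

$$\Gamma_i(t)=\frac1m+\int_t^Tg_i\,dt'\ge\frac1m+c\tau ,$$

and the number $n_i(t)$ of copies remaining just before $t$ is binomial with parameters $m$ and $\Gamma_i(t)$. The centred flow of these types is

$$\omega(t)=\beta^+(t)-\mathbb E\beta^+(t)=\sum_{i\in I^+}\Big(\frac{n_i(t)}{m\Gamma_i(t)}-1\Big)g_i(t)v_i .$$

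A binomial variable with mean $\lambda\ge1$ has variance at most $\lambda$ and fourth central moment at most $4\lambda^2$. Therefore

$$\mathbb E|\Pi\omega|^2\le\sum_{i\in I^+}\frac{g_i^2\,|\Pi v_i|^2}{m\Gamma_i},\qquad\mathbb E|\omega|^4\le\frac C{(1+m\tau)^2}. \tag{19}$$

Choose linear functionals $L_i$, $i\in I^0$, with $\sum_{i\in I^0}L_i(y)v_i=y-\Pi y$ for all $y\in\mathbb R^d$. By regularity there is $\eta>0$ such that

$$|L_i(y)|\le\min\{c,\ (1-q_i)/(2T)\}\qquad\text{whenever }|y|\le\eta .$$

As long as copies of a type $i\in I^0$ remain, let the next one occur with intensity

$$m\big(g_i-L_i(\omega)\mathbb 1_{\{|\omega|\le\eta\}}\big)\ge0 .$$

The number of copies used is dominated by a Poisson variable with mean $m(1+q_i)/2$. Since $q_i<1$, the probability that a type in $I^0$ runs out is exponentially small in $m$. As $A=O(m^2)$ on every path, this event contributes $o(1/m)$ to $\mathbb EA$.

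Outside this event, (18) gives

$$\theta-\beta=\hat p+\frac{\hat w}{mT}-\Pi\omega-(\omega-\Pi\omega)\mathbb 1_{\{|\omega|>\eta\}} .$$

We decompose the right-hand side along the range and the kernel of $\Pi$. Using $\Pi\hat p=\hat p$ and $\mathbb E\omega=0$, we get

$$\mathbb EA\le s_0+\int_0^T\Big(\mathbb E|\Pi\omega|^2+\frac2{\eta^2}\,\mathbb E|\omega|^4\Big)dt+O(1/m).$$

By (19), the fourth moment contributes $O(1/m)$. For $i\in I^+$, the bounds $g_i\le F_i/T+C\tau^\alpha$ and $\Gamma_i\ge c\tau$ give

$$\int_0^T\frac{g_i^2}{\Gamma_i}\,dt\le\frac{F_i}T\int_0^T\frac{g_i}{\Gamma_i}\,dt+O(1)=\frac{F_i}T\log m+O(1).$$

Lemma 3 and (19) now yield

$$\limsup_{m\to\infty}\frac{m\Delta_m}{\log m}\le\frac1T\sum_{i\in I^+}F_i|\Pi v_i|^2=(1-\varepsilon)\kappa+\frac\varepsilon T\sum_{i\in I^+}|\Pi v_i|^2 .$$

Letting $\varepsilon\to0$ completes the proof. □

**Remark 3** (*The constant $\kappa$*)

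1. We have $\kappa>0$ exactly when $I^+\neq\emptyset$. This follows by taking the scalar product of the constraint in (13) with $\hat p$.
2. If all types lie in $I^+$ and are linearly independent, then $\kappa=\sum_i|v_i|^2/T$. So the coefficient $Q/T$ of the logarithm in (12) cannot be reduced.
3. Suppose that $I^0=\emptyset$. Then (14) says that no type in $I^+$ lies in the open ball with diameter $[0,\delta]$. By complementary slackness, the types with $\nu_i>0$ lie on its boundary. These are the types that the market in part (ii) saves for last. For one stock with $v_i>0$ and $T\theta>\sum_iv_i$, it saves the smallest type, and $\kappa=(\min_iv_i)(\sum_iv_i)/T$.

## 7 The order of the stresses

**Proportional stresses.** In this part $U$ is CRRA, with $U'(x)=x^{-\gamma}$ and $\gamma>0$. No smallness of the stresses is needed. Let $\Lambda^\gamma_S$ solve (7) for $f(y)=\gamma(1-e^{-y/(2\gamma)})$, with maximizers $p_S$. Put

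$$c_S=e^{-\Lambda_S^\gamma/(2\gamma)},\qquad\Phi(c,\varphi)=\frac{\gamma|\varphi|^2}{2c}-\theta\cdot\varphi .$$

The substitution $\varphi=c_Sp/\gamma$ turns (7) into

$$c_S'=\min\big\{\Phi(c_S,\varphi):\ c_S-\varphi\cdot a_j\ge c_{S\setminus j}\text{ for all }j\in S\big\},\qquad c_S(0)=1, \tag{20}$$

with minimizer $\varphi_S=c_Sp_S/\gamma$. This is a form of the recursion indicated in [13, Remark 7], written in terms of the capital needed for a unit certainty equivalent. In these variables the constraints are linear and $\Phi$ is jointly convex.

**Lemma 5** (Interchange inequality) *Let $i,l\in S$ be distinct, with $a_i=\lambda a_l$ and $0<\lambda\le1$. Then*

$$c_{S\setminus i}\le\lambda c_{S\setminus l}+(1-\lambda)c_S .$$

*Consequently, the constraint for $i$ in (20) follows from the constraint for $l$.*

*Proof* We use induction on $|S|$. Put

$$\bar c=\lambda c_{S\setminus l}+(1-\lambda)c_S,\qquad\bar\varphi=\lambda\varphi_{S\setminus l}+(1-\lambda)\varphi_S .$$

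By convexity, $\bar c\,'\ge\Phi(\bar c,\bar\varphi)$. We check that this pair satisfies the constraints belonging to $S\setminus i$.

For $j\in S\setminus\{i,l\}$, the induction hypothesis for $S\setminus j$ gives

$$\bar c-\bar\varphi\cdot a_j\ge\lambda c_{S\setminus\{l,j\}}+(1-\lambda)c_{S\setminus j}\ge c_{S\setminus\{i,j\}} .$$

If $|S|=2$ there is no such $j$, which starts the induction. For $j=l$ we have

$$\begin{aligned}\bar c-\bar\varphi\cdot a_l&=\lambda c_{S\setminus l}-\varphi_{S\setminus l}\cdot a_i+(1-\lambda)(c_S-\varphi_S\cdot a_l)\\&\ge c_{S\setminus l}-\varphi_{S\setminus l}\cdot a_i\ \ge\ c_{S\setminus\{i,l\}} .\end{aligned}$$

Write the scalar equation for $c_{S\setminus i}$ with the constraints $\varphi\cdot a_j\le(c-c_{S\setminus\{i,j\}})^+$, as in the proof of Lemma 2. Its right-hand side is locally Lipschitz in $c>0$. We have shown that $\bar c$ is a supersolution, and $\bar c(0)=1$. Comparison gives $\bar c\ge c_{S\setminus i}$.

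Finally, if $\varphi\cdot a_l\le c_S-c_{S\setminus l}$, then $\varphi\cdot a_i\le\lambda(c_S-c_{S\setminus l})\le c_S-c_{S\setminus i}$. □

We say that $l$ *precedes* $i$ if $z_i=\lambda z_l$ with $0<\lambda<1$, or if $z_i=z_l$ and $l<i$. A scenario is *largest-first* if a stress occurs only after all stresses that precede it.

**Theorem 3** (Largest first) *For CRRA utility and any list of stresses, $V=U(x/c_N(T))$. The value is the same if the market is confined to largest-first scenarios. In particular, if all stresses are positive multiples of one vector, announcing the decreasing order is worth nothing to the investor, and $V$ is determined by $n$ scalar differential equations.*

*Proof* Consider the strategy with $\sigma^\top\pi=\psi:=p_{S(t-)}(\tau)/\gamma$, and let $X$ be its wealth. The process $\psi$ is bounded, and $1-\psi\cdot a_j\ge c_{S\setminus j}/c_S$ is bounded away from zero. So the strategy is admissible, and $\sup_t X(t)$ and $\sup_t 1/X(t)$ have all moments.

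Let $Y(t)=X(t)/c_{S(t)}(\tau)$. By (20), between stresses

$$dY/Y=\psi\cdot dW+\tfrac\gamma2|\psi|^2dt,$$

so $U(Y)$ has no drift. Stress $j$ multiplies $Y$ by $(1-\psi\cdot a_j)k_j\ge1$, where $k_j=c_S/c_{S\setminus j}$. Thus $\mathbb E\,U(X(T))\ge U(x/c_N(T))$ in every scenario.

For the reverse inequality, Lemma 5 allows us to delete the constraint of every stress that is preceded by another one in $S$. Choose the multipliers $\mu_j$ in (5) for the remaining constraints, and set the others to zero. The random scenario with intensities $\mu_j/k_j$ is largest-first. Only stresses with binding constraints occur in it. Hence $Y$ is continuous and $\mathbb E\,U(X(T))=U(x/c_N(T))$.

Put $Z=Y^{-\gamma}/c_{S(t)}(\tau)$. By (5),

$$\sum_j\mu_j(1-1/k_j)=\sum_j\mu_j\,\psi\cdot a_j=\psi\cdot(\theta-p_S).$$

Using this identity, Itô's formula gives

$$dZ=Z(t-)\Big(-p_S\cdot dW+\sum_j(k_j-1)\Big(dJ_j-\frac{\mu_j}{k_j}\,dt\Big)\Big).$$

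Let $\tilde X$ be the wealth of any strategy that is admissible in largest-first scenarios, and let $\tilde\varphi$ be its position. The drift of $\tilde XZ$ is

$$Z\,\tilde\varphi\cdot\Big(\theta-p_S-\sum_j\mu_ja_j\Big)=0 .$$

So $\tilde XZ$ is a positive local martingale, and $XZ$ is a true martingale. Since $Z(T)=U'(X(T))$, concavity yields

$$\mathbb E\,U(\tilde X(T))\le\mathbb E\,U(X(T))+\mathbb E\big[Z(T)(\tilde X(T)-X(T))\big]\le U(x/c_N(T)).$$

The infimum over largest-first scenarios is at most this average, which proves both statements about the value. If all stresses are positively proportional, then $c_N$ depends only on the chain of sets obtained by removing the largest stress repeatedly. □

**An announced order.** We return to general utilities satisfying (U). Suppose that stress $j$ can occur only after the stresses $1,\dots,j-1$, as in the sub-scenarios of [13]. Let $s^{\mathrm{ord}}$ be the equivalent squared Sharpe ratio of this game.

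Place the vectors $a_j$ end to end. The resulting polygon has length $\ell=\sum_j|a_j|$ and chord $\bar a=\sum_ja_j$. We assume

$$\theta\cdot\frac{a_j}{|a_j|}\ge\frac\ell T\qquad\text{for all }j . \tag{21}$$

The standing assumption of [13], that each stress harms the Merton portfolio, reads $\theta\cdot a_j>0$. Under it, (21) holds for all sufficiently large $T$. Condition (21) is unaffected by splitting or reordering the stresses.

**Theorem 4** (Value of an announced order) *Assume (U) and (21). Then $s_0=T|\theta-\bar a/T|^2$, and for every announced order*

$$\Big|s^{\mathrm{ord}}-s_0-\frac{\ell^2-|\bar a|^2}{T}\Big|\le K|\theta|\sqrt Q .$$

*Proof* By (21), $(\theta-\bar a/T)\cdot a_j\ge|a_j|(\ell-|\bar a|)/T\ge0$ for all $j$. Hence $\hat w=\bar a$. Put

$$s_1=s_0+\frac{\ell^2-|\bar a|^2}T=|\theta|^2T-2\theta\cdot\bar a+\frac{\ell^2}T,\qquad p_j=\theta-\frac\ell T\frac{a_j}{|a_j|}.$$

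Condition (21) gives $p_j\cdot a_j\ge0$, $|p_j|\le|\theta|$ and $s_1\in[0,|\theta|^2T]$. We may assume $|\theta|\sqrt Q\le1$, since otherwise the claim holds with $K=|\theta|^2T$.

For $S=\{j,\dots,n\}$ take $p_S=p_j$, and take $p_\emptyset=\theta$. The functions

$$G_S(\tau)=\tau\Big(|\theta|^2-\frac{\ell^2}{T^2}\Big)-2\sum_{i\in S}p_i\cdot a_i$$

satisfy (4) for the permitted transitions, and $G_N(T)=s_1$. Proposition 1 and Remark 1 give the lower bound.

For the upper bound, let the next stress $j$ occur with intensity $\ell/(T|a_j|)$. Then $\theta-\beta$ is one of the $p_j$ or $\theta$, and $|\beta|\le\ell/T$. Hence $A\le|\theta|^2T$ and

$$A\le s_1+2\theta\cdot\Big(\bar a-\int_0^T\beta\,dt\Big).$$

We write

$$\bar a-\int_0^T\beta\,dt=\sum_{j\in S(T)}a_j+\sum_ja_j\Big(J_j(T)-\int_0^T\mu_j\,dt\Big).$$

The second sum has second moment at most $Q$.

To bound the first sum, let $\Theta$ be the time needed to release all stresses when the chain is continued beyond $T$. It is a sum of independent exponential variables, with $\mathbb E\Theta=T$ and $\operatorname{Var}\Theta=T^2Q/\ell^2$. Therefore

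$$\mathbb E\sum_{j\in S(T)}|a_j|=\ell-\frac\ell T\,\mathbb E\min\{\Theta,T\}=\frac\ell T\,\mathbb E(T-\Theta)^+\le\sqrt Q .$$

So $\mathbb E(A-s_1)^+\le4|\theta|\sqrt Q$, and Proposition 2 completes the proof. □

The difference between Theorems 1 and 4 has a simple interpretation. An investor who knows the order only has to guard against the next stress. An investor who does not know it must hold one position against all remaining stresses, and so faces their combined flow.

**Example 1** Take the market of Fig. 2 in [13]: $r=0$, $b=(0.03,0.035)^\top$, $\sigma=\operatorname{diag}(0.2,0.3)$ and $T=20$. Split each of the stresses $(0.15,0.25)^\top$ and $(0.25,0.15)^\top$ into $m$ equal pieces. Then

$$v_1=(3/4,\,5/6)^\top,\qquad v_2=(5/4,\,1/2)^\top,\qquad T\theta=(3,\,7/3)^\top,\qquad\hat p=(0.05,\,0.05)^\top .$$

Both types lie in $I^+$, and (21) holds. The total squared Sharpe ratio without stresses is about $0.722$. For every utility satisfying (U), Theorem 2 gives

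$$s^*=0.1+(\kappa+o(1))\frac{\log m}m,\qquad\kappa=\frac{|v_1|^2+|v_2|^2}{20}\approx0.1535 .$$

The limit $0.1$ is attained asymptotically by trading the fund $(1/4,1/6)^\top$. For any sequence of announced orders, $s^{\mathrm{ord}}$ converges instead to about $0.1155$.

## 8 Conclusion

With constant coefficients and under (U), many small stresses in unknown order act as drift ambiguity over the zonotope they span. A list of stress scenarios thus determines an ambiguity set. Up to an error that is uniform in the numbers of stresses and stocks, one quadratic program replaces the exponentially large recursion. For split stresses and regular drifts, the correction of order $(\log m)/m$ is given by a linear program that does not involve the utility.

The order matters through the directions of the stresses. For CRRA utility, the market can release positively proportional stresses largest first at no cost. Under (21), the small-stress value of knowing the order is the squared length of the stress polygon minus its squared chord, divided by the horizon.

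The bounds of Theorems 1 and 4 hold for stresses of any size, but they are informative only when $Q$ is small. For a few large regulatory shocks the exact recursion is still needed. We have not determined the sharp constant for irregular drifts, and we do not know whether Theorem 3 holds for all utilities satisfying (U).
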